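# A Heat Equation Proof of the Cost of Adaptation in Distributed Gaussian Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Wei (2022) showed that $m$ non-interacting machines need order $m\log(1/\sigma_0)$ bits to estimate a Gaussian mean at the centralized rate for every standard deviation $\sigma\ge\sigma_0$, while order $m+\log(1/\sigma_0)$ bits suffice with interaction. Their main theorem is a lower bound of order $\sqrt{m\log(1/\sigma_0)/B}$ on the minimax relative efficiency of non-interactive protocols with $B$ bits.

We give a one-page proof of this theorem from the heat equation and the van Trees inequality. The proof removes the square root, and the resulting bound has the correct order whenever $B\ge\log(1/\sigma_0)+3$. Short proofs of the other bounds in the separation are included.

*Keywords and phrases:* Adaptive estimation, communication constraints, de Bruijn's identity, Fisher information, minimax lower bound.

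## 1. Introduction

A machine that compresses a Gaussian observation must decide which digits to keep. The digits that are useful for estimating the mean lie near the scale of the noise, so an unknown noise level makes this decision harder. Cai and Wei (2022) determined the resulting cost in communication and discovered that interaction removes it. The central part of their work is a lower bound for non-interactive protocols. The purpose of the present paper is to derive that bound, in a stronger form, from one differential identity.

### 1.1. Distributed estimation framework and protocols

Machine $i\in\{1,\dots,m\}$ holds an observation $X_i$ and may use private randomness. It sends a binary transcript $Z_i$, and a central machine computes an estimate $\hat\theta$ from what was sent. Codes are uniquely decodable, so by the Kraft–McMillan inequality they may be taken prefix-free. A protocol need not use every machine. There are three classes of estimators that use at most $B$ bits in total.

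- **Independent protocols**, $\mathcal A_{ind}(B)$. Here $Z_i=\Pi_i(X_i)$ for a possibly random map $\Pi_i$.
- **Sequential protocols**, $\mathcal A_{seq}(B)$. Here $Z_i=\Pi_i(X_i,Z_1,\dots,Z_{i-1})$.
- **Blackboard protocols**, $\mathcal A_{bb}(B)$. All bits are public. The bits written so far determine whether the protocol has ended and, if not, which machine writes next.

Each class is contained in the next. The last two are called interactive.

### 1.2. Main results and our contribution

Write $L=\log(1/\sigma_0)$, where $\sigma_0$ is the smallest allowed standard deviation. Theorem 1 of Cai and Wei (2022) bounds from below the factor by which an independent protocol must exceed the centralized risk. Their bound has order $\sqrt{mL/B}$. We prove that the factor is at least
$$\frac1{41}\Big(\frac{mL}{B}\vee1\Big).$$

The argument is as follows. As a function of the mean $\theta$ and the variance $t$, the probability that a machine sends a given string solves the heat equation. Consequently the entropy $H$ and the Fisher information $I$ of the transcripts satisfy
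$$I=2\,\partial_tH-\partial_\theta^2H .$$
Since $H=O(B)$, the integral of $I$ over all $t\le 1$, averaged over $\theta$, is $O(B)$. Optimal estimation requires Fisher information of order $m/t$ at every $t\in[\sigma_0^2,1]$, and the integral of $m/t$ has order $mL$.

The original proof rests on five lemmas. It slices a pair of Gaussian densities along the level sets of their difference, compares generalized Hellinger and total variation distances on each slice, and proves a dyadic inequality by induction. It then integrates over the slices and applies Le Cam's method. None of these steps is needed here.

We also prove the two upper bounds and the interactive lower bound, so that the whole separation is established without using any result of Cai and Wei. The proof of the main theorem does not depend on these additions.

### 1.3. Related literature

The problem, the optimal communication costs, and the idea of averaging over locations and scales are due to Cai and Wei (2022). We refer to their statements as they appear in the preprint version. We know of no other proof of their lower bound. The case of known variance is treated in Cai and Wei (2024).

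The closest work in method is Barnes, Han and Özgür (2020). They bound the Fisher information of a quantized sample and apply the van Trees inequality (see Gill and Levit, 1995), as we do. In the Gaussian model, their bounds and those of Barnes and Özgür (2021) give $I=O(B/t)$ at each fixed variance $t$, even with interaction. Integrating this over $t\in[\sigma_0^2,1]$ gives $O(BL)$, whereas the adaptation problem needs $O(B)$. The identity that gains this factor is classical. It is a local form of de Bruijn's identity (Stam, 1959), and it is the first step in semigroup proofs of logarithmic Sobolev inequalities (Bakry and Émery, 1985). Our contribution is to apply it to the transcripts, with the nuisance parameter in the role of time.

Recent work on interaction concerns one-bit messages. Kumar and Vatedka (2025) study gaps between asymptotic constants in location–scale families. Lau and Scarlett (2026) and Miao (2026) show that interaction does not improve the sample complexity under a known moment bound. These results do not address the dependence on $\sigma_0$.

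### 1.4. Organization of the paper

Section 2 sets up the problem. Sections 3 and 4 state the results for independent and interactive protocols, and Section 5 discusses the method. All proofs are in Section 6. The complete proof of the main theorem is Section 6.1.

### 1.5. Notation and definitions

We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $\wedge,\vee$ for minimum and maximum. The standard normal density and distribution function are $\phi$ and $\Phi$. The projection of $\mathbb R$ onto $[0,1]$ is $\tau$. The letter $C$ denotes a universal constant that may change from line to line, and $\asymp$ denotes equality up to universal factors.

## 2. Problem Formulation

Let $X_1,\dots,X_m$ be independent $N(\theta,\sigma^2)$ variables, with $\theta\in[0,1]$ and $\sigma\ge\sigma_0$ unknown. As in Cai and Wei (2022), the number $\sigma_0\in(0,\frac12]$ is known. Thus $L=\log(1/\sigma_0)\ge1$.

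The centralized minimax risk has order $(\sigma^2/m)\wedge1$. Define the worst-case relative efficiency and its minimax value by
$$R(\hat\theta)=\sup_{\theta\in[0,1],\ \sigma\ge\sigma_0}\frac{\mathbb E(\hat\theta-\theta)^2}{(\sigma^2/m)\wedge1},
\qquad
R_{ind}(\sigma_0,B)=\inf_{\hat\theta\in\mathcal A_{ind}(B)}R(\hat\theta).$$
An estimator is *rate-optimal adaptive* if $R(\hat\theta)$ is bounded independently of $m$ and $\sigma_0$. By Jensen's inequality, randomization at the central machine does not help, so we take $\hat\theta$ to be a deterministic function of the transcripts.

## 3. Optimal Adaptive Estimation under Independent Protocols

### 3.1. Lower bound analysis

**Theorem 1.** *For all $m\ge1$, $0<\sigma_0\le\frac12$ and $B\ge1$,*
$$R_{ind}(\sigma_0,B)\ \ge\ \frac1{41}\Big(\frac{mL}{B}\vee1\Big)\ \ge\ \frac1{41}\sqrt{\frac{mL}{B}}.$$

**Corollary 1.** *If $B\ge 1$, $\hat\theta\in\mathcal A_{ind}(B)$ and $R(\hat\theta)\le K$, then $B\ge mL/(41K)$.*

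**Remark 1.** These statements contain Theorem 1 and Corollary 3.1 of Cai and Wei (2022). Their hypothesis on the budget implies $B\ge L/m$, but it formally allows $B<1$. In that degenerate case no bit is sent, so the maximal risk at $\sigma=\sigma_0$ is at least $1/4$. Then $R_{ind}(\sigma_0,B)\ge m\ge\sqrt{mL/B}$, and their bound again holds.

### 3.2. An optimal estimator under independent protocols

We combine a grid quantizer, as used by Cai and Wei, with minimum distance estimation (Wolfowitz, 1957). Fix $1\le n\le m$. Only the first $n$ machines are used.

**Step 1: Transcripts.** Let $k=\lceil1/\sigma_0\rceil$ and $G=\{0,\frac1k,\dots,1\}$. Machine $i$ reports which of the intervals
$$(-\infty,0],\ (0,\tfrac1k],\ \dots,\ (\tfrac{k-1}k,1],\ (1,\infty)$$
contains $X_i$. Since $k+2\le4/\sigma_0$, this takes at most $L+3$ bits. The reports determine the empirical distribution function $F_n$ on $G$. They also determine $Y_i=\min\{x\in G:x\ge\tau(X_i)\}$.

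**Step 2: Estimation.** Put $F_{u,s}(x)=\Phi((x-u)/s)$. Choose $(u,s)\in[0,1]\times[\sigma_0,\sqrt n]$ to minimize $\max_{G}|F_n-F_{u,s}|$. Let $\hat\theta_{md}$ be the projection of $u$ onto the interval $J=[\min_iY_i-\sigma_0,\ \max_iY_i]$.

**Theorem 2.** *The estimator $\hat\theta_{md}$ belongs to $\mathcal A_{ind}(n(L+3))$. For all $\theta\in[0,1]$ and $\sigma\ge\sigma_0$,*
$$\mathbb E(\hat\theta_{md}-\theta)^2\le C\Big(\frac{\sigma^2}{n}\wedge1\Big).$$

In particular $R(\hat\theta_{md})\le Cm/n$. The choice $n=m\wedge\lfloor B/(L+3)\rfloor$ matches Theorem 1.

**Corollary 2.** *If $B\ge L+3$, then $R_{ind}(\sigma_0,B)\asymp(mL/B)\vee1$.*

**Remark 2.** Some condition on $B$ is needed in Corollary 2. The counting argument of Section 6.4 gives $R_{ind}(\sigma_0,B)\ge m\,4^{L-B-1}$, which is much larger than $mL/B$ when $B$ is well below $L$.

## 4. Optimal Adaptive Estimation under Interactive Protocols

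### 4.1. An optimal estimator under sequential protocols

Like Cai and Wei, we begin with a pilot estimate of location and scale. They continue with stochastic approximation. We instead average randomly rounded observations sent in a variable-length code, a device used by Alistarh et al. (2017) and Suresh et al. (2017). Unlike their protocol, ours uses private randomness and lets a machine send several bits after the pilot stage. The model permits both.

If $m\le3$, let $\hat\theta_{seq}$ be the estimator of Theorem 2 with one machine. Otherwise put $n=\lfloor m/4\rfloor$ and proceed as follows.

**Step 1: Pilot.** For $j=1,2$, let $Y_j=\sigma_0\lfloor X_j/\sigma_0\rfloor$. Machine $j$ sends $Y_j$ if $|X_j|\le2^{n+1}$, and an overflow symbol otherwise. After an overflow the protocol stops and outputs $0$. Put $s=|Y_1-Y_2|+\sigma_0$.

**Step 2: Rounding.** For $3\le i\le n+2$, let $U_i$ be independent uniform variables on $[0,1]$, and set
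$$K_i=\Big\lfloor\frac{X_i-Y_2}{s}+U_i\Big\rfloor,\qquad Y_i=Y_2+sK_i .$$
A sign bit followed by the Elias (1975) gamma code of $1+|K_i|$ is a prefix-free encoding of $K_i$, of length
$$\ell_i=2+2\lfloor\log(1+|K_i|)\rfloor .$$
Let $N$ be the least positive integer with $\ell_3+\dots+\ell_{N+2}>n$. Since $\ell_i\ge2$, we have $N\le n$. Machines $3,\dots,N+1$ each send a $1$ followed by their codeword. Machine $N+2$ sends a $0$, which ends the protocol.

**Step 3: Estimation.** Output $\hat\theta_{seq}=\tau\big(N^{-1}\sum_{i=2}^{N+1}Y_i\big)$.

**Theorem 3.** *The estimator $\hat\theta_{seq}$ belongs to $\mathcal A_{seq}(m+2L+8)$ and satisfies $R(\hat\theta_{seq})\le C$.*

This is within the budget $m+11\log(3/\sigma_0)$ in Theorem 3 of Cai and Wei (2022).

### 4.2. Lower bound under interactive protocols

**Theorem 4.** *Let $B\ge1$ and $\hat\theta\in\mathcal A_{bb}(B)$. Suppose that $\sup_{\theta\in[0,1]}\mathbb E(\hat\theta-\theta)^2\le K\sigma_0^2/m$ when $\sigma=\sigma_0$. Then*
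$$m\le K(B+\pi^2)\qquad\text{and}\qquad L\le B+1+\tfrac12\log K .$$
*In particular $B\ge c\,(m+L)$, where $c>0$ depends only on $K$.*

Theorems 1–4 recover the separation found by Cai and Wei. Rate-optimal adaptation costs order $mL$ bits under independent protocols, and order $m+L$ bits under sequential or blackboard protocols.

## 5. Discussion

The proof of Theorem 1 shows where interaction matters. In a sequential protocol, the conditional law of $Z_i$ given a fixed history still solves the heat equation. However, the histories are weighted by probabilities that depend on $(\theta,t)$, so the integral over $t$ no longer reduces to boundary terms. Each history can direct the later bits to a different scale, as the pilot in Section 4.1 does.

The budget enters the lower bound only through the entropy of the transcripts. Normality enters through the heat equation, so an extension to other location–scale families would need a replacement for that step.

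## 6. Proofs

### 6.1. Proof of Theorem 1

We use the prior density $w(\theta)=2\sin^2(\pi\theta)$ on $[0,1]$. Both $w$ and $w'$ vanish at the endpoints. Also $w''(\theta)=4\pi^2\cos(2\pi\theta)$, and
$$\int_0^1\frac{(w')^2}{w}\,d\theta=4\pi^2,\qquad\int_0^1\big((-w'')\vee0\big)\,d\theta=4\pi .$$

The following lemma is the standard van Trees inequality. We include its proof for completeness.

**Lemma 1.** *Let $Z$ take finitely many values, with probabilities $P_\theta(z)$ that are positive and smooth in $\theta\in[0,1]$. Let $I(\theta)=\sum_z(\partial_\theta P_\theta(z))^2/P_\theta(z)$. Then every estimator $\hat\theta(Z)$ satisfies*
$$\sup_{\theta\in[0,1]}\mathbb E(\hat\theta-\theta)^2\ \ge\ \Big(\int_0^1Iw\,d\theta+4\pi^2\Big)^{-1}.$$

*Proof.* Integration by parts gives $\sum_z\int_0^1(\hat\theta(z)-\theta)\,\partial_\theta(wP_\theta(z))\,d\theta=1$. By the Cauchy–Schwarz inequality,
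$$1\le\Big(\int_0^1\mathbb E(\hat\theta-\theta)^2\,w\,d\theta\Big)\Big(\sum_z\int_0^1\frac{(\partial_\theta(wP_\theta(z)))^2}{wP_\theta(z)}\,d\theta\Big).$$
The last factor equals $\int_0^1Iw\,d\theta+4\pi^2$, because the cross term contains $\sum_z\partial_\theta P_\theta(z)=0$. ∎

If $Z$ is generated from $n$ independent $N(\theta,t)$ observations, its score is $\mathbb E[\sum_{i\le n}(X_i-\theta)/t\mid Z]$. Jensen's inequality then gives the usual bound
$$I\le n/t. \tag{1}$$

Now fix $\hat\theta\in\mathcal A_{ind}(B)$ with $R=R(\hat\theta)<\infty$, and write $t=\sigma^2$.

**1. The entropy is bounded.** Let $\mathcal Z_i$ be the set of strings that machine $i$ sends with positive probability. This set does not depend on $(\theta,t)$, because all normal laws have the same null sets. Let $b_i$ be the greatest length of a string in $\mathcal Z_i$. By independence, all machines send a longest string simultaneously with positive probability, so $\sum_ib_i\le B$. Moreover $|\mathcal Z_i|\le2^{b_i+1}-1\le3^{b_i}$.

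For $z\in\mathcal Z_i$, put
$$p_{i,z}(\theta,t)=\int_{\mathbb R}\mathbb P(\Pi_i(x)=z)\,\frac{e^{-(x-\theta)^2/(2t)}}{\sqrt{2\pi t}}\,dx .$$
By independence, the entropy and the Fisher information of $(Z_1,\dots,Z_m)$ are
$$H(\theta,t)=-\sum_{i,z}p_{i,z}\ln p_{i,z},\qquad I(\theta,t)=\sum_{i,z}\frac{(\partial_\theta p_{i,z})^2}{p_{i,z}} .$$
In particular,
$$0\le H\le\sum_i\ln|\mathcal Z_i|\le B\ln3. \tag{2}$$

**2. The entropy bounds the total Fisher information.** Each $p=p_{i,z}$ is positive and is the convolution of a bounded function with the heat kernel. Hence it is smooth for $t>0$ and satisfies $2\partial_tp=\partial_\theta^2p$. By the chain rule,
$$(2\partial_t-\partial_\theta^2)(-p\ln p)=-(1+\ln p)(2\partial_tp-\partial_\theta^2p)+\frac{(\partial_\theta p)^2}{p}=\frac{(\partial_\theta p)^2}{p}.$$
Summing over $i$ and $z$ gives $I=2\partial_tH-\partial_\theta^2H$. Multiply by $w$, integrate over $\theta$ and $t$, and integrate by parts twice in $\theta$. Using (2), we obtain
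$$
\begin{aligned}
\int_{\sigma_0^2}^1\!\int_0^1Iw\,d\theta\,dt
&=2\int_0^1\big(H(\theta,1)-H(\theta,\sigma_0^2)\big)\,w\,d\theta-\int_{\sigma_0^2}^1\!\int_0^1Hw''\,d\theta\,dt\\
&\le(2+4\pi)B\ln3\ \le\ 17B .
\end{aligned}\tag{3}
$$

**3. Adaptation requires information at every variance.** For $t\in[\sigma_0^2,1]$, the risk is at most $Rt/m$. Lemma 1 therefore gives
$$\frac{m}{Rt}\le\int_0^1I(\theta,t)\,w(\theta)\,d\theta+4\pi^2. \tag{4}$$
Integrating (4) over $t\in[\sigma_0^2,1]$ and applying (3) yields
$$\frac{(2\ln2)\,mL}{R}\le17B+4\pi^2 .$$
Since $B\ge1$ and $(17+4\pi^2)/(2\ln2)<41$, it follows that $R\ge mL/(41B)$.

Finally, (4) and (1) at $t=1$ give $m/R\le m+4\pi^2$, so $R\ge1/41$. The second inequality of the theorem follows from $x\vee1\ge\sqrt x$. ∎

### 6.2. Proof of Theorem 2

The estimate lies between $u$ and $Y_1$, hence in $[0,1]$. We may therefore assume $\sigma\le\sqrt n$. Let $D=\sup_x|F_n(x)-F_{\theta,\sigma}(x)|$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(D\ge y)\le2e^{-2ny^2}$ for all $y>0$. In particular $\mathbb ED^2\le1/n$.

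We claim that
$$\phi(2)\Big(\frac{|u-\theta|}{\sigma}\wedge1\Big)\le\max_G|F_{u,s}-F_{\theta,\sigma}|\le2D. \tag{5}$$
The second inequality holds because $(\theta,\sigma)$ is a candidate in the minimization.

For the first, we use a threshold on one side or the other according to the fitted scale, as Cai and Wei do in their upper bound. By reflection about $1/2$, assume $u\ge\theta$. If $s\le\sigma$, choose $x\in G\cap[\theta-\sigma_0,\theta]$. If $s>\sigma$, choose $x\in G\cap[u,u+\sigma_0]$. In both cases $(x-u)/s\le(x-u)/\sigma$, so
$$F_{\theta,\sigma}(x)-F_{u,s}(x)\ge\int_{(x-u)/\sigma}^{(x-\theta)/\sigma}\phi(y)\,dy .$$
The interval of integration has length $(u-\theta)/\sigma$ and has an endpoint in $[-1,1]$. This proves (5).

Suppose that $D<\phi(2)/2$. Then (5) gives $|u-\theta|\le2\sigma D/\phi(2)$. Also $0<F_n(\theta)<1$, so there are observations on both sides of $\theta$. Since $J$ contains every $\tau(X_i)$, it contains $\theta$. Hence $|\hat\theta_{md}-\theta|\le|u-\theta|$.

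For any value of $D$, the definition of $J$ gives $|\hat\theta_{md}-\theta|\le\sigma_0+\max_i|X_i-\theta|$. The fourth moment of the right side is at most $Cn\sigma^4$. Applying the Cauchy–Schwarz inequality on the event $\{D\ge\phi(2)/2\}$, we conclude that
$$\mathbb E(\hat\theta_{md}-\theta)^2\le C\sigma^2\,\mathbb ED^2+C\sigma^2\sqrt n\,e^{-n\phi(2)^2/4}\le\frac{C\sigma^2}{n}. \qquad ∎$$

### 6.3. Proof of Theorem 3

For $m\le3$ the result follows from Theorem 2, so let $m\ge4$.

Each pilot message has at most $2^{n+2}/\sigma_0+3\le2^{n+3}/\sigma_0$ values, and so takes at most $L+n+4$ bits. Step 2 uses at most $n$ flag bits and $n$ codeword bits. The total is at most $2L+4n+8\le m+2L+8$.

By Chebyshev's inequality, an overflow has probability at most $2\sigma^24^{-n}\le\sigma^2/n$. The loss is always at most $1$, so overflows contribute at most $\sigma^2/n$ to the risk.

Define all the variables of Steps 1 and 2 by their formulas, whether or not they are sent. Put
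$$V=\frac1n\sum_{i=3}^{n+2}\ell_i^2,\qquad M=\max_{2\le j\le n+2}\Big|\sum_{i=2}^{j}(Y_i-\theta)\Big| .$$
The definition of $N$ and the Cauchy–Schwarz inequality give $n^2<(\ell_3+\dots+\ell_{N+2})^2\le NnV$. Thus, when there is no overflow,
$$|\hat\theta_{seq}-\theta|\le M/N\le VM/n. \tag{6}$$
To bound the two factors we use
$$|X_1-X_2|\vee\sigma_0\le s\le|X_1-X_2|+2\sigma_0 .$$

First, $|Y_i-X_i|\le s$ for $i\ge2$, so $\mathbb E(Y_i-\theta)^4\le C\sigma^4$. Given $(X_1,X_2)$, the variables $Y_i-\theta$ with $i\ge3$ are i.i.d. They are centered, because $\mathbb E\lfloor y+U_i\rfloor=y$ for every real $y$. Their sum therefore has fourth moment at most $3n^2\,\mathbb E(Y_3-\theta)^4$. Doob's inequality $\mathbb E\max_{j\le n}S_j^4\le(4/3)^4\,\mathbb ES_n^4$, valid for any martingale $(S_j)$, now gives $\mathbb EM^4\le Cn^2\sigma^4$.

Second, $|K_3|\le2+|a|/|b|$, where $a=(X_3-X_2)/\sigma$ and $b=(X_1-X_2)/\sigma$ are each $N(0,2)$. Hence
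$$\ell_3\le6+2\big|\log|a|\big|+2\big|\log|b|\big| .$$
By Jensen's inequality, $\mathbb EV^4\le\mathbb E\ell_3^8\le C$.

Combining these bounds with (6),
$$\mathbb E(\hat\theta_{seq}-\theta)^2\le\frac{\sigma^2}{n}+\frac{(\mathbb EV^4\,\mathbb EM^4)^{1/2}}{n^2}\le\frac{C\sigma^2}{n}.$$
Since $n\ge m/8$ and the loss is at most $1$, the theorem follows. ∎

### 6.4. Proof of Theorem 4

At most $\lfloor B\rfloor$ machines ever write. The observations are i.i.d., and the blackboard determines who writes next. We can therefore generate the transcript from $\lfloor B\rfloor$ independent $N(\theta,\sigma_0^2)$ observations, by giving each machine a fresh observation when it first writes. By (1), the Fisher information of the transcript is at most $B/\sigma_0^2$. Lemma 1 gives
$$\frac{m}{K\sigma_0^2}\le\frac{B}{\sigma_0^2}+4\pi^2 .$$
Since $\sigma_0\le\frac12$, this is the first claim.

The complete transcripts form a prefix-free set of strings of length at most $B$, so $\hat\theta$ takes at most $2^B$ values. Some $\theta\in[0,1]$ is at distance at least $2^{-B-1}$ from all of them. Hence $4^{-B-1}\le K\sigma_0^2/m\le K4^{-L}$, which gives the second claim. ∎
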